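\documentclass[11pt]{amsart}

\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress,numbers]{natbib}
\usepackage{hyperref}

\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\begin{document}

\title[The peak of the spectral density]{On the peak of the spectral density for stationary Gaussian matrices and operator-valued semicircular elements}
\author{Claude}
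\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider symmetric random matrices built from a centered stationary Gaussian field that has a spectral density. We show that their limiting spectral distribution has a bounded density exactly when an associated kernel has an integrable doubly stochastic scaling. The maximum is then at the origin, and equals $1/\pi$ times the least mean of a scaling. This follows from a comparison valid for every centered operator-valued semicircular element of a tracial $W^*$-probability space: the ratio of the quantiles of its absolute value to those of the quarter circle law is non-decreasing.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Let $f$ be a non-negative integrable function on $[-\pi,\pi]^2$ which is even, meaning $f(-x,-y)=f(x,y)$. Let $(G_{j,k}:j,k\in\bbz)$ be the centered stationary Gaussian field with covariances
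\[
 {\rm E}(G_{0,0}G_{j,k})=\int_{[-\pi,\pi]^2}e^{i(jx+ky)}f(x,y)\,dx\,dy\,.
\]
By \citet{CHS}, the empirical spectral distribution of $((G_{j,k}+G_{k,j})/\sqrt N)_{j,k\le N}$ converges weakly in probability to a deterministic law $\nu_f$. Write $\mu_s(t)$ for the centered semicircle law of variance $t$, and $\mu_s:=\mu_s(1)$. Among the laws $\nu_f$ are the free multiplicative convolutions $\mu\boxtimes\mu_s$, for $\mu$ on $[0,\infty)$ with finite mean. We shall describe $\nu_f$ through the symmetric kernel
\[
 K(x,y):=4\pi^2\left[f(x,-y)+f(-y,x)\right]\,.
\]
Averages over $[-\pi,\pi]$ are denoted by $\av{\cdot}$, and $Kv(x):=\av{K(x,\cdot)v}$.

\citet{CH} proved that if $K\ge t>0$, then $\nu_f=\lambda\boxplus\mu_s(t)$ for some law $\lambda$, and inferred absolute continuity from the work of \citet{biane}. Their argument also bounds the density by $1/(\pi\sqrt t)$. Absolute continuity is now well understood. For the laws considered here it holds away from zero, where the density is at most $2/(\pi|x|)$; this follows from the estimates of \citet{AEK1} and \citet{AlEK}. \citet{AHK} give the Lebesgue decomposition of a general free multiplicative convolution.

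Boundedness of the density is understood in more special situations. Sufficient conditions on the kernel are given in Theorem 2.10 of \cite{AEK1}. For kernels with finitely many blocks, \citet{KR} showed that it is equivalent to total support. For semicircular elements with matrix coefficients, \citet{kargin} showed that non-singularity at zero is equivalent to scalability of the covariance map, and computed the value of the density at zero. These results do not locate the maximum, and the laws in question need not be unimodal or have connected support; see Section 2.1 of \cite{AlEK}. We therefore ask what should replace the bound $1/(\pi\sqrt t)$.

\begin{question}\label{q1}
For an arbitrary $f$, where is the density of $\nu_f$ largest, and how large is it there?
\end{question}

Call a measurable function $v:[-\pi,\pi]\to(0,\infty)$ a \emph{scaling} of $K$ if $v\,Kv=1$ almost everywhere, so that $v(x)K(x,y)v(y)$ is doubly stochastic. Set
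\[
 \beta_f:=\inf\{\av v: v\text{ is a scaling of }K\}\,,\qquad\inf\emptyset:=\infty\,.
\]

\begin{theorem}\label{t1}
Let $(\nu,\beta)$ be one of the following pairs:
\begin{enumerate}
\item[(i)] $\nu=\nu_f$ and $\beta=\beta_f$, where $f$ is non-negative, integrable and even;
\item[(ii)] $\nu=\mu\boxtimes\mu_s$ and $\beta=\int t^{-1}\mu(dt)$, where $\mu$ is any probability measure on $[0,\infty)$.
\end{enumerate}
Then $\nu$ has a bounded density $\rho$ if and only if $\beta<\infty$. In that case
\begin{equation}\label{eq.peak}
 \|\rho\|_\infty=\lim_{x\downarrow0}\frac{\nu([-x,x])}{2x}=\frac\beta\pi\,,
\end{equation}
and the essential supremum of $\rho$ outside any neighborhood of zero is strictly smaller.
\end{theorem}

A free semicircular summand cannot explain this result. For compactly supported $\mu$, Proposition \ref{p1} below shows that the largest such summand of $\mu\boxtimes\mu_s$ has variance exactly $\min\supp(\mu\boxtimes\mu)$. Thus if $\mu(dt)=2t\,dt$ on $[0,1]$, there is no such summand, although the density of $\mu\boxtimes\mu_s$ is bounded by $2/\pi$. This leads to a second question.

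\begin{question}\label{q2}
When $K$ is not bounded away from zero, does $\nu_f$ still contain a semicircle law in some other sense?
\end{question}

The answer holds in a larger class, which we now define. Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\tau$. A \emph{covariance} is a linear map $S:\cA\to\cA$ which preserves positivity and satisfies $\tau(aS[b])=\tau(S[a]b)$ for all $a,b$. The Dyson equation
\begin{equation}\label{eq.dyson}
 -m(z)^{-1}=z+S[m(z)]\,,\qquad \im z>0,\quad\im m(z)>0\,,
\end{equation}
determines a probability measure $\nu_S$ through $\tau(m(z))=\int(t-z)^{-1}\nu_S(dt)$; see Fact \ref{f1}. If $X$ is a centered semicircular element with respect to a trace-preserving conditional expectation $E$ onto $\cA$, then its law is $\nu_S$ with $S[b]=E[XbX]$. An example is $X=\sum_jA_j\otimes s_j$, with Hermitian matrices $A_j$ and free standard semicircular $s_j$.

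Let $\cC$ be the set of probability measures which are weak limits of laws $\nu_S$, with $\cA$, $\tau$ and $S$ all allowed to vary. By Lemma \ref{l3}, it contains every $\nu_f$ and every $\mu\boxtimes\mu_s$.

\begin{theorem}\label{t2}
Let $\nu\in\cC$, and let $W$ be a random variable with law $\mu_s$. There is a non-decreasing function $h:(0,2)\to[0,\infty)$ such that $Wh(|W|)$ has law $\nu$.
\end{theorem}

In the language of stochastic orders \cite[Section 4.B]{SS}, the theorem says that after taking absolute values, the semicircle law is smallest in $\cC$ for the star order. No flatness, irreducibility or finite dimensionality is assumed. The following consequences are therefore equally general. Put $M_r(\nu):=(\int|x|^r\nu(dx))^{1/r}\in[0,\infty]$.

\begin{cor}\label{c1}
Let $\nu\in\cC$.
\begin{enumerate}
\item[(a)] The function $\pi\nu([-x,x])/(2x)$ is non-increasing on $(0,\infty)$. Denote its limit at zero by $\beta=\beta(\nu)\in(0,\infty]$.
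\item[(b)] On $\bbr\setminus\{0\}$, $\nu$ has a density $\rho$, and for almost every $x$,
\[
 \pi\rho(x)\le
 \begin{cases}
 \beta\sqrt{1-\beta^2x^2/4}\,,&\beta|x|\le\sqrt2\,,\\
 1/|x|\,,&\text{otherwise}\,.
 \end{cases}
\]
\item[(c)] The ratio $M_r(\nu)/M_r(\mu_s)$ is non-decreasing in $r\in(-1,\infty)\setminus\{0\}$. If it takes the same finite positive value twice, then $\nu=\mu_s(t)$ for some $t>0$.
\end{enumerate}
\end{cor}

The first bound in (b) is attained by $\mu_s(\beta^{-2})$, and the value $1/|x|$ is attained by $\mu_s(x^2/2)$. So the known bound $2/(\pi|x|)$ can be halved, and no further improvement is possible. Part (b) also shows that the value at zero computed in \cite{kargin} is the global maximum of the density.

The two questions are linked as follows. Theorem \ref{t2} moves the search for the maximum to the origin, where \eqref{eq.dyson} becomes the scaling equation. To prove Theorem \ref{t2}, we express the density and the distribution function through one self-adjoint angle $\alpha$, and compare them by a tangent line inequality for $\sin2\alpha$. The angle may have negative spectrum, where concavity fails, and the main point is that the Dyson equation makes its positive part compensate. Section \ref{sec:proof} contains the proofs. The results that we quote are stated in Section \ref{sec:app}.

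\section{Proofs}\label{sec:proof}

We begin with Theorem \ref{t2}. Fix a covariance $S$ and $\eta>0$, and write $z=x+i\eta$. Uniqueness in Fact \ref{f1} gives $m(-\bar z)=-m(z)^*$. Hence $\nu_S$ is symmetric and $-im(i\eta)$ is positive. The function
\[
 \rho_\eta(x):=\pi^{-1}\im\tau(m(x+i\eta))
\]
is the density of the classical convolution of $\nu_S$ with the Cauchy law of scale $\eta$. It is smooth, even and strictly positive.

We use the balanced polar decomposition of \citet{AEK2}, to whom the map $F$ below is also due. Put $w:=-im(z)$, so that $\re w$ is positive and invertible, and define
\[
 \alpha:=\arctan\left((\re w)^{-1/2}(\im w)(\re w)^{-1/2}\right),\qquad
 q:=(\cos\alpha)^{-1/2}(\re w)^{1/2}\,.
\]
Then $\alpha$ is self-adjoint with $\|\alpha\|<\pi/2$, $q$ is invertible, and $w=q^*e^{i\alpha}q$. Let
\[
 p:=qq^*\,,\qquad F[b]:=q\,S[q^*bq]\,q^*\,.
\]
The map $F$ is again a covariance. Equation \eqref{eq.dyson} reads $w^{-1}=\eta-ix+S[w]$. Multiplying by $q$ on the left and $q^*$ on the right turns it into $e^{-i\alpha}=(\eta-ix)p+F[e^{i\alpha}]$, that is,
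\begin{equation}\label{eq.F}
 F[\cos\alpha]=\cos\alpha-\eta p\,,\qquad F[\sin\alpha]=xp-\sin\alpha\,.
\end{equation}
We shall repeatedly use that $\tau(ab)\ge0$ for positive $a$ and $b$.

Identity \eqref{eq.cdf} in the first lemma is a version of the band mass formula \cite[Proposition 2.6]{AlEK} which is not restricted to spectral gaps. It is the imaginary part of a log-determinant formula of the kind found in \citet{HLN}.

\begin{lemma}\label{l1}
Let $x>0$, $A:=\pi x\rho_\eta(x)$ and $B:=\eta\,\tau(p\sin\alpha)$. Then $B\ge0$, and
\begin{align}
 A+B&=\tau(\sin2\alpha)\,,\label{eq.dens}\\
 \pi\int_0^x\rho_\eta(t)\,dt&=\tau(\alpha)+\tfrac12(A-B)\,.\label{eq.cdf}
\end{align}
\end{lemma}

\begin{proof}
Since $\tau(m)=i\tau(pe^{i\alpha})$, we have
\[
 A=x\,\tau(p\cos\alpha)\,,\qquad \im\left(z\tau(m)\right)=A-B\,.
\]
Substituting \eqref{eq.F} in $\tau(\cos\alpha\,F[\sin\alpha])=\tau(\sin\alpha\,F[\cos\alpha])$ gives \eqref{eq.dens}.

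Suppose that $g_l,h_l$ are finitely many continuous real functions on $(-\pi/2,\pi/2)$ with $\sum_lg_l(a)h_l(b)\ge0$ for all $a,b$. Then
\[
 \sum_l\tau\left(g_l(\alpha)F[h_l(\alpha)]\right)\ge0\,.
\]
To see this, approximate $\alpha$ in norm by finite combinations of disjoint spectral projections $e_j$ summing to one, and note that $\tau(e_jF[e_k])\ge0$. We apply this to the expansion of $\frac12\cos a\cos b\,(\tan a+\tan b)^2$. By the symmetry of $F$ and \eqref{eq.F},
\begin{align*}
 0&\le\tau(\sin\alpha\tan\alpha\,F[\cos\alpha])+\tau(\sin\alpha\,F[\sin\alpha])\\
 &\le\tau(\sin^2\alpha)+\tau(\sin\alpha\,F[\sin\alpha])=x\,\tau(p\sin\alpha)\,.
\end{align*}
Thus $B\ge0$.

By the holomorphic functional calculus, $\alpha$ and $q$ are smooth functions of $x\in\bbr$. Let a prime denote the derivative in $x$. From $m=iq^*e^{i\alpha}q$ and traciality,
\[
 \tau(m^{-1}m')=2\re\tau(q^{-1}q')+i\tau(\alpha')\,.
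\]
On the other hand, differentiating $1+z\tau(m)+\tau(mS[m])=0$ gives $2\tau(m'S[m])=-(z\tau(m))'$. Therefore
\[
 \tau(m^{-1}m')=-z\tau(m')-\tau(m'S[m])=\tau(m)-\tfrac12(z\tau(m))'\,.
\]
Comparing imaginary parts, we obtain $\pi\rho_\eta=\tau(\alpha)'+\frac12\im(z\tau(m))'$. Both $\alpha$ and $\im(z\tau(m))$ vanish at $x=0$, so integration yields \eqref{eq.cdf}.
\end{proof}

The next lemma is the heart of the argument. If $\alpha$ were positive, it would follow at once from the concavity of $\sin2a$ on $[0,\pi/2]$.

\begin{lemma}\label{l2}
For $x>0$ and $0<\theta<\pi/2$,
\[
 \tau(\sin2\alpha)\le\sin2\theta+2(\tau(\alpha)-\theta)\cos2\theta\,.
\]
\end{lemma}

\begin{proof}
We first show that for every $\lambda\ge0$,
\begin{equation}\label{eq.major}
 \tau\left(\cos^2\alpha\,(-\tan\alpha-\lambda)_+\right)\le
 \tau\left(\cos^2\alpha\,(\tan\alpha-\lambda)_+\right)\,.
\end{equation}
Let $u:=\sin\alpha-\lambda\cos\alpha$ and $\tilde u:=-\sin\alpha-\lambda\cos\alpha$. By \eqref{eq.F},
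\[
 F[u_+]\ge F[u]=\tilde u+(x+\lambda\eta)p\ge\tilde u\,.
\]
The element $e:=\cos\alpha\cdot\one(\tilde u>0)$ satisfies $0\le e\le\cos\alpha$. Hence
\begin{align*}
 \tau(\tilde u_+\cos\alpha)=\tau(e\tilde u)&\le\tau(eF[u_+])\le\tau(\cos\alpha\,F[u_+])\\
 &=\tau(u_+F[\cos\alpha])\le\tau(u_+\cos\alpha)\,,
\end{align*}
which is \eqref{eq.major}.

Let $\ell(a):=\sin2\theta+2(a-\theta)\cos2\theta$. By concavity, $\ell(a)\ge\sin2a$ on $[0,\pi/2]$, and in particular $\ell(0)\ge0$. Define
\[
 D(t):=(1+t^2)\,\ell(\arctan t)-2t\,,
\]
so that $\ell(a)-\sin2a=\cos^2a\,D(\tan a)$. At $t_0:=\tan\theta$ we have $D(t_0)=D'(t_0)=0$. For $0\le a<\pi/2$,
\[
 D''(\tan a)=2\ell(a)+2\cos2\theta\sin2a\ge2(1+\cos2\theta)\sin2a\ge0\,.
\]
By Taylor's formula,
\[
 \varphi(t):=D(t)\one(t>t_0)=\int_{t_0}^\infty(t-\lambda)_+D''(\lambda)\,d\lambda\,.
\]

We claim that $D(t)\ge\varphi(t)-\varphi(-t)$ for all real $t$. For $t>t_0$ this is an equality. For $t<-t_0$ it holds because $D(t)+D(-t)=2\ell(0)(1+t^2)\ge0$. For $|t|\le t_0$ the claim is that $D(t)\ge0$. This is true because $\ell(a)-\sin2a$ vanishes at $\theta$ and has derivative $2(\cos2\theta-\cos2a)\le0$ on $[-\theta,\theta]$. Consequently,
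\[
 \ell(\tau(\alpha))-\tau(\sin2\alpha)\ge
 \tau\left(\cos^2\alpha\,[\varphi(\tan\alpha)-\varphi(-\tan\alpha)]\right)\,.
\]
The right side is non-negative, as one sees by integrating \eqref{eq.major} against $D''(\lambda)\,d\lambda$ over $(t_0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For a symmetric probability measure $\nu$, define $T:[0,\infty)\to[0,2]$ by
\begin{equation}\label{eq.T}
 \mu_s([-T(x),T(x)])=\nu([-x,x])\,.
\end{equation}
The function $T$ is non-decreasing and right continuous, and tends to $2$ at infinity. We shall prove that for $\nu\in\cC$,
\begin{equation}\label{eq.star}
 T(x)/x\text{ is non-increasing on }(0,\infty)\,.
\end{equation}

First let $\nu$ have density $\rho_\eta$. For $x>0$, write $T(x)=2\sin\theta$, where $\theta=\theta(x)\in(0,\pi/2)$. Then \eqref{eq.T} becomes
\begin{equation}\label{eq.theta}
 \theta+\tfrac12\sin2\theta=\pi\int_0^x\rho_\eta(t)\,dt\,,
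\end{equation}
so $\theta$ is smooth. By \eqref{eq.cdf}, $2(\tau(\alpha)-\theta)=\sin2\theta-A+B$. Inserting this and \eqref{eq.dens} in Lemma \ref{l2} gives
\[
 (1+\cos2\theta)(A-\sin2\theta)\le-(1-\cos2\theta)B\le0\,.
\]
Hence $A\le\sin2\theta$. Differentiating \eqref{eq.theta} shows that $A=2x\theta'\cos^2\theta$. It follows that $(\log\sin\theta)'\le1/x$, which is \eqref{eq.star}.

Property \eqref{eq.star} is preserved by weak limits of symmetric laws. Indeed, the functions $T$ converge at every continuity point of the limiting function, and that function is right continuous. Letting $\eta\downarrow0$ gives \eqref{eq.star} for $\nu_S$, and a second passage to the limit gives it for all $\nu\in\cC$.

For $0<s<2$, let $Q(s):=\inf\{x\ge0:T(x)\ge s\}$ and $h(s):=Q(s)/s$. Since $Q(s)\le x$ if and only if $s\le T(x)$, the symmetric variable $Wh(|W|)$ has law $\nu$. If $s<s'$ and $x>Q(s')$, then \eqref{eq.star} gives $T(xs/s')\ge(s/s')T(x)\ge s$. Thus $Q(s)\le xs/s'$, and letting $x\downarrow Q(s')$ shows that $h(s)\le h(s')$.
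\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By \eqref{eq.star}, $T>0$ on $(0,\infty)$. Write
\[
 \frac{\pi\nu([-x,x])}{2x}=\frac{\pi\mu_s([-T(x),T(x)])}{2T(x)}\cdot\frac{T(x)}x\,.
\]
Both factors are non-increasing, which proves (a). The first factor lies in $[\pi/4,1]$, and tends to $1$ if $T(x)\to0$. Hence $\beta=\lim_{x\downarrow0}T(x)/x$, whether or not this limit is finite.

For $0<x<x'$, \eqref{eq.star} gives $0\le T(x')-T(x)\le(x'-x)T(x)/x$. So $T$ is locally Lipschitz on $(0,\infty)$, with $T'(x)\le T(x)/x$ almost everywhere. By \eqref{eq.T}, $\nu$ has a density there, and
\[
 \pi\rho(x)=T'(x)\sqrt{1-T(x)^2/4}\le b\sqrt{1-b^2x^2/4}\,,\qquad b:=T(x)/x\le\beta\,.
\]
As a function of $b\in[0,2/x]$, the last expression increases up to $b=\sqrt2/x$, where it takes its maximum $1/x$. This proves (b).

For (c) we use a standard argument for the star order. Let ${\rm E}_r$ denote expectation under the law of $|W|$ reweighted by $s^r$ and normalized. Then $M_r(\nu)/M_r(\mu_s)=({\rm E}_rh^r)^{1/r}$. For $r<r'$,
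\[
 ({\rm E}_rh^r)^{1/r}\le({\rm E}_rh^{r'})^{1/r'}\le({\rm E}_{r'}h^{r'})^{1/r'}\,.
\]
The first step is Jensen's inequality. The second holds for either sign of $r'$, because $h$ is non-decreasing and the reweighted laws increase stochastically with $r$. Equality at a finite positive value in the first step forces $h$ to be a positive constant.
\end{proof}

We turn to Theorem \ref{t1}, for which it remains to identify $\beta(\nu)$. For $\nu\in\cC$ and $\eta>0$, Fubini's theorem gives
\[
 g_\nu(\eta):=\int\frac{\eta\,\nu(dt)}{t^2+\eta^2}
 =\int_0^\infty\frac{4s^2}{(1+s^2)^2}\,\frac{\nu([-\eta s,\eta s])}{2\eta s}\,ds\,.
\]
The first factor in the last integrand has integral $\pi$. By Corollary \ref{c1}(a) and monotone convergence,
\begin{equation}\label{eq.g}
 g_\nu(\eta)\uparrow\beta(\nu)\quad\text{as }\eta\downarrow0\,.
\end{equation}

\begin{lemma}\label{l3}
The laws $\nu_f$ and $\mu\boxtimes\mu_s$ of Theorem \ref{t1} belong to $\cC$. For each $\eta>0$ there is a measurable function $v_\eta$ with values in $(0,1/\eta]$ such that
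\begin{equation}\label{eq.v}
 v_\eta(\eta+Kv_\eta)=1\ \text{ a.e.}\,,\qquad\av{v_\eta}=g_{\nu_f}(\eta)\,.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $f$ is bounded. Then $S[v]:=Kv$ is a covariance on $L^\infty[-\pi,\pi]$ with the state $\av\cdot$. Expanding \eqref{eq.dyson} at infinity gives $m(z)=-\sum_{k\ge0}c_kz^{-2k-1}$, where
\[
 c_0=1\,,\qquad c_{k+1}=\sum_{j=0}^kc_j\,Kc_{k-j}\,.
\]
This is the recursion obtained by cutting a rooted plane tree at the first edge of its root. Hence $\av{c_k}$ is the sum in Fact \ref{f2}, and $\nu_S=\nu_f$. The function $v_\eta:=-im(i\eta)$ satisfies \eqref{eq.v}.

For general $f$, let $K_n$ and $v^{(n)}$ be the kernel and the solution of \eqref{eq.v} for $f\wedge n$. By Fact \ref{f3}, $\nu_{f\wedge n}\to\nu_f$, so $\nu_f\in\cC$. Along a subsequence, $v^{(n)}$ has a weak-$*$ limit $v_\eta$ in $L^\infty$. For almost every $x$ we have $K_n(x,\cdot)\to K(x,\cdot)$ in $L^1$, and therefore $K_nv^{(n)}(x)\to Kv_\eta(x)<\infty$. Thus $v^{(n)}\to(\eta+Kv_\eta)^{-1}$ boundedly and almost everywhere along the subsequence, and \eqref{eq.v} follows.

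Finally, given $\mu$, choose an even function $a\ge0$ on $[-\pi,\pi]$ whose law under the uniform distribution is $\mu$. Put
\begin{equation}\label{eq.fn}
 a_n:=a\wedge n\,,\qquad f_n(x,y):=\frac{a_n(x)a_n(y)}{8\pi^2}\,.
\end{equation}
Fact \ref{f4} shows that $\nu_{f_n}\to\mu\boxtimes\mu_s$ weakly, so this law is in $\cC$.
\end{proof}

The following estimate controls $v_\eta$ as $\eta\downarrow0$ without any regularity of $K$.

\begin{lemma}\label{l4}
Let $\eta>0$ and $\eta'\ge0$. Let $u$ and $v$ be positive integrable functions with $u(\eta+Ku)=v(\eta'+Kv)=1$ almost everywhere. Then
\[
 \av{\frac{(u-v)^2}{u+v}}\le\av v-\av u+\frac{2\eta'}\eta\av v\,.
\]
\end{lemma}

\begin{proof}
Let $\phi:=(u-v)/(u+v)$. Then $|\phi|\le1$, and
\[
 \frac{\phi(x)+\phi(y)}2=\frac{u(x)u(y)-v(x)v(y)}{(u(x)+v(x))(u(y)+v(y))}\,.
\]
Multiply the identity $\eta'v-\eta u=uKu-vKv$ by $\phi$ and average. Since $\av{uKu}$ and $\av{vKv}$ are at most one, we may symmetrize the resulting double integral. This gives
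\[
 \av{\phi(\eta'v-\eta u)}=\iint K(x,y)\,
 \frac{(u(x)u(y)-v(x)v(y))^2}{(u(x)+v(x))(u(y)+v(y))}\,\frac{dx\,dy}{4\pi^2}\ge0\,.
\]
Hence $\av{\phi u}\le(\eta'/\eta)\av v$. The lemma follows because $2\phi u=u-v+(u-v)^2/(u+v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l3}, Corollary \ref{c1} applies to $\nu$. If $\nu$ has a bounded density, then $\beta(\nu)\le\pi\|\rho\|_\infty$. If $\beta(\nu)<\infty$, then $\nu(\{0\})=0$, and part (b) bounds the density by $\beta(\nu)/\pi$, with a strictly smaller bound outside any neighborhood of zero. So we only have to show that $\beta(\nu)=\beta$.

\emph{Case} (i). If $v$ is an integrable scaling, Lemma \ref{l4} with $u=v_\eta$ and $\eta'=0$ gives $g_\nu(\eta)\le\av v$. By \eqref{eq.g}, $\beta(\nu)\le\beta_f$.

For the reverse inequality, assume that $b:=\beta(\nu)$ is finite. The Cauchy--Schwarz inequality, Lemma \ref{l4} and \eqref{eq.g} give
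\[
 \av{|v_\eta-v_{\eta'}|}^2\le2b\left(b-g_\nu(\eta)+2b\,\eta'/\eta\right),\qquad0<\eta'<\eta\,.
\]
Therefore $v_\eta$ is Cauchy in $L^1$ along $\eta=1/j!$. Along a subsequence it converges in $L^1$ and almost everywhere to some $v\ge0$ with $\av v=b$. Fatou's lemma gives $vKv\le1$ almost everywhere, with the convention $0\cdot\infty=0$.

Fix $L>0$. Since $v_\eta Kv_\eta\le1$, the pairs $(x,y)$ with $v_\eta(x)>L$ or $v_\eta(y)>L$ contribute at most $2\av{\one(v_\eta>L)}\le2b/L$ to the double integral $\av{v_\eta Kv_\eta}$. Hence
\[
 1-\eta g_\nu(\eta)=\av{v_\eta Kv_\eta}\le\av{(v_\eta\wedge L)K(v_\eta\wedge L)}+2b/L\,.
\]
As $K$ is integrable, dominated convergence yields $1\le\av{vKv}+2b/L$. Letting $L\to\infty$, we conclude that $vKv=1$ almost everywhere. In particular $v>0$ almost everywhere, so $v$ is a scaling and $\beta_f\le b$.

\emph{Case} (ii). Take $f_n$ as in \eqref{eq.fn}. Its kernel is $a_n(x)a_n(y)$, and $g_n:=g_{\nu_{f_n}}$ converges pointwise to $g_\nu$. For this kernel, \eqref{eq.v} says that $v_\eta=(\eta+ca_n)^{-1}$, where $c:=\av{a_nv_\eta}$ satisfies $c^2=1-\eta g_n(\eta)\le1$. Thus $g_n(\eta)\ge\av{(\eta+a)^{-1}}$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\beta(\nu)\ge\av{1/a}=\beta$.

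If $\beta<\infty$, then $1/a_n$ is an integrable scaling of the same kernel. By case (i) and \eqref{eq.g}, $g_n(\eta)\le\av{1/a_n}\le\beta+1/n$. The same two limits give $\beta(\nu)\le\beta$.
\end{proof}

Our last result measures how far the decomposition of \cite[Proposition 2.1]{CH} can be taken. That result gives a summand of variance $\delta^2$ when $\mu([\delta,\infty))=1$ and $\mu$ has finite mean. The cumulant correspondence in the proof, which yields the ``if'' part, is known; see \citet{BG} and \citet{PS}.

\begin{prop}\label{p1}
Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and let $t>0$. There is a probability measure $\lambda$ with $\mu\boxtimes\mu_s=\lambda\boxplus\mu_s(t)$ if and only if $t\le\min\supp(\mu\boxtimes\mu)$. In particular, there is none if $0\in\supp\mu$.
\end{prop}

\begin{proof}
In a $W^*$-probability space with a faithful trace, take free elements $a_1,a_2,s$ with laws $\mu,\mu,\mu_s$. Then $b:=a_1^{1/2}a_2a_1^{1/2}$ has law $\mu\boxtimes\mu$. Write $\lambda^{(2)}$ for the image of a law $\lambda$ under $x\mapsto x^2$, and $\kappa_n$ for free cumulants. Let $\lambda$ be symmetric and compactly supported, and let $c\in\bbr$. Parts (a) and (b) of Fact \ref{f5}, together with the moment--cumulant formula, show that
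\begin{equation}\label{eq.cum}
 s(b-c)s\text{ has law }\lambda^{(2)}
 \iff\kappa_{2n}(\lambda)=\kappa_n(b-c)\text{ for all }n\ge1\,.
\end{equation}
Taking $c=0$ and using part (c) of that fact, we get $\kappa_{2n}(\mu\boxtimes\mu_s)=\kappa_n(b)$.

Suppose that $\mu\boxtimes\mu_s=\lambda\boxplus\mu_s(t)$. Then $\lambda$ is the law of a difference of bounded operators, so it has compact support. Its odd cumulants vanish, and
\[
 \kappa_{2n}(\lambda)=\kappa_n(b)-t\one(n=1)=\kappa_n(b-t)\,.
\]
By \eqref{eq.cum}, $s(b-t)s\ge0$. Since $s$ has dense range, $b\ge t$.

Conversely, if $b\ge t$, let $\lambda$ be the symmetric law for which $\lambda^{(2)}$ is the law of $s(b-t)s$. By \eqref{eq.cum}, $\lambda\boxplus\mu_s(t)$ and $\mu\boxtimes\mu_s$ have the same cumulants, so they are equal. The last assertion follows from $b\le\|a_2\|a_1$.
\end{proof}

\begin{remark}
If $K\ge t>0$, then \eqref{eq.v} gives $t\av{v_\eta}^2\le\av{v_\eta Kv_\eta}\le1$, and so $\beta_f\le t^{-1/2}$. Theorem \ref{t1} thus contains both theorems of \cite{CH}, along with the density bound that their proofs provide.
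\end{remark}

\begin{remark}
The comparison also controls the edge of the spectrum. If $\nu\in\cC$ is supported in $[-R,R]$, then $T(R)=2$, and \eqref{eq.star} gives
\[
 \nu\left(|x|>(1-\varepsilon)R\right)\le\mu_s\left(|x|>2(1-\varepsilon)\right),\qquad0<\varepsilon<1\,.
\]
The right side is at most a universal constant times $\varepsilon^{3/2}$.
\end{remark}

\begin{remark}
The symmetry of $S$ with respect to $\tau$ cannot be dropped. For $S[(b_1,b_2)]=(b_2,0)$ on ${\mathbb C}^2$, the first component of the solution of \eqref{eq.dyson} is $z/(1-z^2)$, which produces atoms at $\pm1$.
\end{remark}

\section{Appendix}\label{sec:app}

Here are the statements of the results quoted in Section \ref{sec:proof}. The first is due to \citet{HFS}, with the integral representation taken from Proposition 2.1 of \cite{AlEK}.

\begin{fact}\label{f1}
Let $S$ be a covariance on $(\cA,\tau)$. For $\im z>0$, equation \eqref{eq.dyson} has exactly one solution $m(z)\in\cA$ whose imaginary part is positive and invertible. It is holomorphic in $z$, and $m(z)=\int(t-z)^{-1}V(dt)$ for a compactly supported measure $V$ on $\bbr$ with values in the positive elements of $\cA$ and with $V(\bbr)=1$.
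\end{fact}

The next fact is contained in Theorem 2.4 and Proposition 4.1 of \cite{CHS}, in the numbering of its latest arXiv version. The sum there runs over non-crossing pairings. These correspond to rooted plane trees, the edges being the pairs and the vertices being the blocks of the Kreweras complement.

\begin{fact}\label{f2}
If $f$ is bounded, non-negative and even, then $\nu_f$ is symmetric and compactly supported, and for $k\ge1$,
\[
 \int x^{2k}\nu_f(dx)=\sum_{\Gamma}\frac1{(2\pi)^{k+1}}\int_{[-\pi,\pi]^{k+1}}
 \prod_{\{j,l\}\in E(\Gamma)}K(x_j,x_l)\,dx_0\cdots dx_k\,.
\]
Here $\Gamma$ runs over rooted plane trees with $k$ edges, the vertices of each being numbered $0,\ldots,k$ in some fixed way.
\end{fact}

\begin{fact}[\cite{CHS}; see Fact 3.3 of \cite{CH}]\label{f3}
On non-negative even integrable functions, the map $f\mapsto\nu_f$ is continuous from $L^1$ to the topology of weak convergence.
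\end{fact}

The first half of the following fact is from \cite{CHS}; see Fact 3.2 of \cite{CH}. For the second half, see Corollary 1.2 of \cite{AHK}.

\begin{fact}\label{f4}
Let $a\ge0$ be even and integrable on $[-\pi,\pi]$, with law $\mu$ under the uniform distribution. For $f(x,y)=a(x)a(y)/(8\pi^2)$ one has $\nu_f=\mu\boxtimes\mu_s$. Moreover, $\mu\mapsto\mu\boxtimes\mu_s$ is weakly continuous on all probability measures on $[0,\infty)$.
\end{fact}

Parts (a) and (b) of the last fact are Propositions 11.25 and 12.18 of \citet{NS}. Part (c) is from \citet{AP}.

\begin{fact}\label{f5}
Let $NC(n)$ denote the non-crossing partitions of $\{1,\ldots,n\}$.
\begin{enumerate}
\item[(a)] For a symmetric compactly supported law $\lambda$,
\[
 \kappa_n(\lambda^{(2)})=\sum_{\sigma\in NC(n)}\prod_{V\in\sigma}\kappa_{2|V|}(\lambda)\,.
\]
\item[(b)] If $s$ is standard semicircular and free from a bounded self-adjoint $b$, then $\kappa_n(sbs)=\tau(b^n)$.
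\item[(c)] For a law $\mu$ on $[0,\infty)$, $(\mu\boxtimes\mu_s)^{(2)}=\mu\boxtimes\mu\boxtimes\mu_s^{(2)}$.
\end{enumerate}
\end{fact}

\end{document}
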